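# On identification of parameterized switched linear systems: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yuan, Nakahira and Tomlin gave a rank test for the identifiability of a parameterized switched linear system, and a finite-sample guarantee for locating a sparse fault with the Lasso. We give short, self-contained proofs of both. First, we derive the rank test from one identity, without the state-space isomorphism theorem. Second, we show that the Lasso succeeds once the gradient of the loss is close to its mean at $2s$ fixed points, where $s$ is the number of changed entries. One Gaussian tail bound then finishes the proof, and the sample covariance matrix is never inverted or bounded below. The constants printed in the original guarantee need a correction, as a scalar example shows. Our bound implies the corrected statement and makes its dependence on the state dimension logarithmic.

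**Key Words:** System Identification, Fault Localization, Lasso, Finite-sample guarantee.

## 1 Introduction

A fault in a power or water network often changes only a few coefficients of its dynamics. A monitoring scheme must know whether such a change is visible in the data, and how long it takes to locate. Yuan, Nakahira and Tomlin [1] address these questions in their Theorems 4.2 and 5.5. The first sharpens a sufficient condition of Glover and Willems [2]. The second accounts for most of the technical work in [1] and is our main concern.

The proof of that guarantee adapts Bento, Ibrahimi and Montanari [3], who build on the primal-dual witness method of Wainwright [4]. This route needs one concentration inequality for the noise and another for the sample covariance $\hat Q$, each with its own block-matrix estimates. It then transfers incoherence from the population to the sample by expanding $\hat Q_{S^cS}\hat Q_{SS}^{-1}$. Later, Basu and Michailidis [5] derived concentration inequalities for stationary processes from the norm of the temporal covariance. Fattahi, Matni and Sojoudi [6] obtained support recovery with order $s^2\log n$ samples for stationary sub-Gaussian systems.

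We keep the witness idea of [4] and measure temporal dependence as in [5]. Localizing the witness in a small ball and writing its gradient as a linear term plus a remainder are also known devices [7, 8]. Our simplification is to use an $\ell_1$ ball and a remainder that contains both the noise and the covariance error. This remainder is affine, so only the vertices of the ball need to be checked.

The results are as follows.

**Identifiability:** One identity proves both forms of the rank test (Theorem 4.1).

**Accuracy of fault localization:** One event gives the support, the signs and the uniqueness of the Lasso solution (Theorem 5.1). The proof uses elementary convexity and the moment generating function of a squared Gaussian.

**The original constants:** Corollary 5.4 recovers the form of [1, Theorem 5.5]. The printed constants are false in general (Example 1). We prove the theorem with corrected constants in all cases, and with the printed ones in an explicit high-dimensional range.

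### Notations

We write $e_k$ for the $k$th canonical basis vector, $\operatorname{vec}$ for column stacking and $\otimes$ for the Kronecker product. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Index sets used as subscripts select subvectors and submatrices, and $\operatorname{sign}0=0$.

## 2 Preliminary – identifiability of LTI systems –

A triple $(A,B,C)$ with $n$ states is *minimal* if it is controllable and observable. That is, the columns of the matrices $A^kB$, $k\ge0$, span $\mathbb R^n$, and the matrix $O$ with block rows $C,CA,\dots,CA^{n-1}$ has a left inverse. The *Markov parameters* of the triple are $CA^kB$, $k\ge0$.

**Definition 2.1** A parameterization $\omega\mapsto(A,B,C)(\omega)$ is *globally identifiable* if any two distinct parameters with minimal triples have different sequences of Markov parameters.

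## 3 Problem description

At time $T$, the parameter of the system
$$x(t+1)=A(\omega)x(t)+B(\omega)u(t),\qquad y(t)=C(\omega)x(t)$$
switches from a known value $\omega_1$ to an unknown value $\omega_2$. Write $(A_i,B_i,C_i)=(A,B,C)(\omega_i)$.

**Identifiability:** When do the Markov parameters distinguish $\omega_1$ from $\omega_2$?

**Parameter estimation:** With $B=C=I$ and Gaussian process noise, how many samples reveal the signed support of a row of $A_2-A_1$?

## 4 Identifiability of parameterized switched linear systems

Define
$$Z=\begin{bmatrix}A_2^T\otimes I-I\otimes A_1\\ B_2^T\otimes I\\ -I\otimes C_1\end{bmatrix},\qquad d=\begin{bmatrix}\operatorname{vec}(A_2-A_1)\\ \operatorname{vec}(B_2-B_1)\\ \operatorname{vec}(C_2-C_1)\end{bmatrix},\qquad Y=[\,Z\ \ d\,].$$

**Theorem 4.1** If the triples at $\omega_1$ and $\omega_2$ are minimal, then their Markov parameters differ if and only if either of the following equivalent conditions holds:

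(i) $d\ne0$ and $\operatorname{range}Z\cap\operatorname{range}d=\{0\}$;

(ii) $\det(Y^TY)\neq0$.

Global identifiability is therefore equivalent to (i), and to (ii), holding for all such pairs with $\omega_1\ne\omega_2$.

**Remark 1** For an affine parameterization this is [1, Theorem 4.2], although affinity is not needed. The provisos $\omega_1\ne\omega_2$ and $d\neq0$ are left implicit there. They are necessary, because $d=0$ makes the determinant vanish and the intersection trivial.

**Proof:** Under the substitution $R=D+cI$, the equation $Z\operatorname{vec}D+cd=0$ becomes
$$RA_2=A_1R,\qquad RB_2=cB_1,\qquad C_1R=cC_2. \tag{1}$$
The first two equations give
$$RA_2^kB_2=cA_1^kB_1\qquad(k\ge0). \tag{2}$$
If $c=0$, controllability forces $R=0$. Thus $Z$ is injective, and both (i) and (ii) say that (1) has no solution with $c=1$.

If such a solution exists, multiplying (2) by $C_1$ shows that the Markov parameters agree. Conversely, if they agree, then $O_2A_2^kB_2=O_1A_1^kB_1$. Hence $R=O_1^+O_2$ satisfies (2) with $c=1$, where $O_1^+$ is a left inverse of $O_1$. The case $k=0$ gives $RB_2=B_1$. The matrices $RA_2-A_1R$ and $C_1R-C_2$ annihilate every $A_2^kB_2$, so they vanish by controllability. □

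The formula for $R$ is classical in the realization theory that began with Kalman [9]. Here we never need to know that $R$ is invertible.

## 5 Switched systems identification

### 5.1 Identification

Shift time so that $T=0$. As in the proof in [1], the trajectory is centered:
$$x(t+1)=Ax(t)+w(t),\qquad x(0)\sim\mathcal N(0,\Sigma),\quad w(t)\sim\mathcal N(0,I),$$
with $x(0),w(0),w(1),\dots$ independent. Stationarity is not assumed. Remark 4 treats nonzero inputs and means.

Fix a row $i$, and put
$$X=[x(0),\dots,x(M-1)],\qquad W=(w_i(0),\dots,w_i(M-1))^T.$$
The one-step prediction errors of the nominal model in this row form the vector $E=X^T\theta+W$, where $A=A_2$ and $\theta^T$ is row $i$ of $A_2-A_1$. No relation between $A$ and $\theta$ is used below. The Lasso, in the normalization underlying the analyses in [1, 3], is
$$\min_{a\in\mathbb R^n}\ \frac1{2M}\|E-X^Ta\|^2+\lambda\|a\|_1. \tag{3}$$

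### 5.2 Performance guarantee – noisy case –

The guarantee involves the following quantities.

- $S$ is the support of $\theta$, $s=|S|\ge1$, and $\theta_{\min}=\min_{k\in S}|\theta_k|$.
- $Q=\mathbb E[XX^T]/M$ and $q=\max_jQ_{jj}$.
- $\beta=\lambda_{\min}(Q_{SS})$ is assumed positive. Note that $\beta\le q$.
- $\alpha\in(0,1]$ is assumed to satisfy the incoherence condition $\|Q_{S^cS}Q_{SS}^{-1}\|_\infty\le1-\alpha$.
- $X_j\in\mathbb R^M$ is row $j$ of $X$, written as a column, and $K=\max_j\|\operatorname{Cov}X_j\|^{1/2}$.
- $\sigma=\|A\|$ and $\gamma=\lambda_{\max}(\Sigma)$.

**Theorem 5.1** Let $0<\delta<1$ and $0<\lambda\le\beta\theta_{\min}/(2s)$. If
$$M\ge\frac{32q}{\alpha^2}\left(\frac1\lambda+\frac{2sK}{\beta}\right)^2\log\frac{4ns}{\delta}, \tag{4}$$
then, with probability greater than $1-\delta$, problem (3) has a unique solution $\hat\theta$, and $\operatorname{sign}\hat\theta=\operatorname{sign}\theta$. Moreover, if $\sigma<1$, then for all $M$ and $n$,
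$$q\le\rho,\qquad K^2\le\rho\,\frac{1+\sigma}{1-\sigma},\qquad\text{where }\rho=\max\Big\{\gamma,\frac1{1-\sigma^2}\Big\}. \tag{5}$$

The proof uses two lemmas. In the error variable $h=a-\theta$, the objective and the negative gradient of its quadratic part are
$$L(h)=\frac1{2M}\|W-X^Th\|^2+\lambda\|\theta+h\|_1,\qquad g(h)=\frac1MX(W-X^Th).$$
Since $w(t)$ is independent of $x(t)$, we have $\mathbb Eg(h)=-Qh$ for each fixed $h$. Set
$$\eta(h)=g(h)+Qh,\qquad r=2s\lambda/\beta\le\theta_{\min}.$$

**Lemma 5.2** If $\|\eta(h)\|_\infty\le\alpha\lambda/2$ at the $2s$ points $h=\pm re_k$, $k\in S$, then (3) has a unique solution, and its signs are those of $\theta$.

**Proof:** Since $\eta$ is affine, the bound holds on the convex hull of these points,
$$\mathcal B=\{h:\ h_{S^c}=0,\ \|h\|_1\le r\}.$$
Put $\zeta=\operatorname{sign}\theta$. On $\mathcal B$ we have $\|\theta+h\|_1=\zeta^T(\theta+h)$, so $L$ is a polynomial there. Let $h$ be any minimizer of $L$ on $\mathcal B$, and evaluate $g$ and $\eta$ at $h$.

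*On the support.* Moving towards $0$ cannot decrease $L$, so $h^Tg\ge\lambda h^T\zeta$. Therefore
$$\frac\beta s\|h\|_1^2\le h^TQh=h^T(\eta-g)\le h^T(\eta-\lambda\zeta)\le\frac{3\lambda}2\|h\|_1,$$
which gives
$$\|h\|_1\le 3r/4. \tag{6}$$
Thus $\operatorname{sign}(\theta+h)=\zeta$. Also $h$ lies in the relative interior of $\mathcal B$, so $g_S=\lambda\zeta_S$.

*Off the support.* Since $h_{S^c}=0$, we have $(Qh)_{S^c}=Q_{S^cS}Q_{SS}^{-1}(\eta-g)_S$. Hence
$$\|g_{S^c}\|_\infty\le\frac{\alpha\lambda}2+(1-\alpha)\Big(\frac{\alpha\lambda}2+\lambda\Big)=\Big(1-\frac{\alpha^2}2\Big)\lambda.$$
By convexity, every $v\in\mathbb R^n$ satisfies
$$L(h+v)-L(h)\ge-g^Tv+\lambda\zeta^Tv+\lambda\|v_{S^c}\|_1\ge\frac{\alpha^2\lambda}2\|v_{S^c}\|_1.$$
So $h$ is a global minimizer, and all global minimizers vanish off $S$.

*Uniqueness.* If there were a second minimizer, $L$ would be constant on the segment joining it to $h$. Being a polynomial on $\mathcal B$, it would stay constant along this line up to the relative boundary of $\mathcal B$. This contradicts (6), which holds for every minimizer on $\mathcal B$. □

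The second lemma is a standard Gaussian Chernoff bound (compare [3, 10]).

**Lemma 5.3** Let $U,V$ be centered, jointly Gaussian vectors in $\mathbb R^M$. Suppose that $\|\operatorname{Cov}U\|\le a^2$, $\|\operatorname{Cov}V\|\le b^2$ and $\mathbb E\|U\|^2\le m$, with $a,b,m>0$. Then, for $0<\epsilon\le mb/a$,
$$\mathbb P\big(|U^TV-\mathbb EU^TV|>\epsilon\big)<2\exp\Big(-\frac{\epsilon^2}{8mb^2}\Big).$$

**Proof:** The calculation is given in Appendix A.

**Proof (Theorem 5.1):** The variable $M\eta_j(\pm re_k)$ equals $U^TV-\mathbb EU^TV$ for $U=X_j$ and $V=W\mp rX_k$. Apply Lemma 5.3 with
$$a=K,\qquad b=1+rK,\qquad m=Mq,\qquad\epsilon=M\alpha\lambda/2.$$
The value of $b$ comes from the triangle inequality for standard deviations. The value of $\epsilon$ is allowed because $mb/a\ge Mqr\ge2M\lambda$. By (4),
$$\mathbb P\Big(|\eta_j(\pm re_k)|>\frac{\alpha\lambda}2\Big)<2\exp\Big(-\frac{M\alpha^2\lambda^2}{32q(1+rK)^2}\Big)\le\frac\delta{2ns}.$$
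A union bound over the $2ns$ choices of $j$, $k$ and the sign, followed by Lemma 5.2, proves the first assertion.

For (5), induction gives $\|\operatorname{Cov}x(t)\|\le\rho$, because $\sigma^2\rho+1\le\rho$. Hence $q\le\rho$. Since $\mathbb E[x(t+k)x(t)^T]=A^k\operatorname{Cov}x(t)$, the $(t,t')$ entry of $\operatorname{Cov}X_j$ has modulus at most $\rho\sigma^{|t-t'|}$. The absolute row sums of this symmetric matrix, and therefore its norm, are at most $\rho(1+\sigma)/(1-\sigma)$. □

### 5.3 Performance guarantee – the original constants –

We now compare with [1, Theorem 5.5], taking its exponents and logarithms from the final displays of its proof.

**Corollary 5.4** Let $\varphi\ge8sqK^2$ and $\xi\ge8nq$. The recovery conclusion of Theorem 5.1 holds whenever $0<\lambda\le(1+\alpha/3)^{-1}\beta\theta_{\min}/(4s)$ and
$$M\ge\max\left\{\frac{144s\varphi}{\alpha^2\beta^2}\log\frac{4ns}\delta,\ \ \frac{9\xi}{\lambda^2\alpha^2}\log\frac{4n}\delta\right\}. \tag{7}$$

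**Proof:** Put $\ell=\log(4ns/\delta)$ and $N=\alpha\sqrt{M/(32q\ell)}$. Since $s\le n$, we have $\ell\le n\log(4n/\delta)$. The two terms in (7) give $2sK/\beta\le N/3$ and $1/\lambda\le2N/3$. Adding these gives (4). □

**Remark 2** Lemmas A.3 and A.4 of [1] bound a sum of $Mn$ squared eigenvalues by $Mn$ times a bound on their moduli, without squaring that bound. The moduli are at most $K^2$ and $K$ respectively, where $K=\max_j\|\Psi_j\|$ in the notation of [1]. Restoring the squares gives
$$\varphi=8nK^4,\qquad\xi=8nK^2.$$
These values always satisfy Corollary 5.4, because $q\le K^2$ and $s\le n$. The factor $n$ in them is absent from (4).

**Remark 3** The printed $\varphi$ is at least $8n(1-\sigma)^{-2}$. By (5), it satisfies Corollary 5.4 whenever $n\ge s\rho^2$. The printed $\xi=8n\gamma/(1-\sigma)$ satisfies it whenever $\gamma\ge1$, which is automatic once one step of noise has entered the state. In this range the printed constants are valid. Here $\sigma$ is the norm of the matrix that propagates the state, as in the appendix of [1]. The main text of [1] uses the norm of $A_2-A_1$ instead.

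The next example, in which the two meanings of $\sigma$ agree, shows that the printed constants cannot hold without a restriction.

**Example 1** Take $n=s=\alpha=1$, $\delta=1/4$, $A_1=0$ and $A_2=\theta=\sigma\in(0,1)$. Choose the permitted value $\lambda=3\sigma\beta/16$. Write $x(0)=\sqrt\gamma z$ with $z$ standard normal, fix $M$, and let $\gamma\to\infty$.

Then $x(t)/\sqrt\gamma\to\sigma^tz$, the ratio $\beta/\gamma$ tends to $M^{-1}\sum_{t<M}\sigma^{2t}$, and $XE/(M\beta)\to\sigma z^2$ almost surely. The Lasso returns $0$ exactly when $|XE|/M\le\lambda$. The probability of this failure tends to
$$\mathbb P(z^2\le3/16)>0.33>\delta.$$
However, the printed $\varphi$ and $\xi$ are $O(\gamma)$, so with these values the right side of (7) tends to $0$.

## 6 Discussions

The gain in Theorem 4.1 is modest: identity (2) replaces the isomorphism theorem and the case distinction on invertibility, and it also yields the determinant test.

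The larger gain is in Theorem 5.1. The four sufficient conditions of [3, Proposition 4.1], on which the argument in [1] rests, become one condition on $\eta$. The two concentration arguments become one, and the block Toeplitz matrices and the perturbation of $\hat Q_{SS}^{-1}$ disappear. Curvature and incoherence are used only for the population matrix $Q$, for which they were assumed. The resulting order $s^2\log n$ matches that of [6] and holds here from any Gaussian initial state. We do not claim that it is optimal in $s$.

## References

[1] Y. Yuan, Y. Nakahira and C. J. Tomlin, On identification of parameterized switched linear systems, 2016.

[2] K. Glover and J. C. Willems, Parametrizations of linear dynamical systems: canonical forms and identifiability, *IEEE Trans. Automatic Control*, 19(6), 1974.

[3] J. Bento, M. Ibrahimi and A. Montanari, Learning networks of stochastic differential equations, *Advances in Neural Information Processing Systems*, 2010. arXiv:1011.0415.

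[4] M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Trans. Information Theory*, 55: 2183–2202, 2009.

[5] S. Basu and G. Michailidis, Regularized estimation in sparse high-dimensional time series models, *Annals of Statistics*, 43(4): 1535–1567, 2015.

[6] S. Fattahi, N. Matni and S. Sojoudi, Learning sparse dynamical systems from a single sample trajectory, arXiv:1904.09396, 2019.

[7] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu, High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence, *Electronic Journal of Statistics*, 5: 935–980, 2011.

[8] Y.-H. Li, J. Scarlett, P. Ravikumar and V. Cevher, Sparsistency of $\ell_1$-regularized $M$-estimators, arXiv:1410.7605, 2014.

[9] R. E. Kalman, Mathematical description of linear dynamical systems, *SIAM J. Control*, 1(2): 152–192, 1963.

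[10] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, *Annals of Statistics*, 28(5): 1302–1338, 2000.

## A Proofs

**Proof (Lemma 5.3):** Write $U=Fz$ and $V=Hz$ with $z$ standard Gaussian. Then $\|F\|\le a$, $\|H\|\le b$ and $\|F\|_F^2\le m$. The eigenvalues $\nu_l$ of the symmetric part of $F^TH$ satisfy
$$|\nu_l|\le ab,\qquad\sum_l\nu_l^2\le\|F^TH\|_F^2\le mb^2.$$
After a rotation of $z$, the variable $\Delta=U^TV-\mathbb EU^TV$ equals $\sum_l\nu_l(z_l^2-1)$. For $|y|\le1/4$,
$$\log\mathbb Ee^{y(z_l^2-1)}=-y-\tfrac12\log(1-2y)\le\frac{y^2}{1-2|y|}\le2y^2.$$
Take $t=\epsilon/(4mb^2)$, so that $|t\nu_l|\le1/4$. Then
$$\mathbb P(\pm\Delta>\epsilon)<\mathbb Ee^{t(\pm\Delta-\epsilon)}\le e^{2t^2mb^2-t\epsilon}=e^{-\epsilon^2/(8mb^2)}.\qquad\square$$

**Remark 4** With a known deterministic input and any initial mean, the recovery assertion of Theorem 5.1 holds with $64$ in place of $32$. The quantities $Q$ and $q$ now include the means, while $K$ is unchanged.

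Indeed, in the proof of that theorem the vectors $U,V$ acquire means $\bar U,\bar V$ with $\|F\|_F^2+\|\bar U\|^2\le m$ and $\|\bar V\|^2\le r^2m$. This adds a term $c^Tz$ to $\Delta$, where $c=F^T\bar V+H^T\bar U$. Since $rK\le b$, we have $\|c\|^2\le2b^2(m+\|\bar U\|^2)$. Completing the square gives
$$\log\mathbb Ee^{y(z_l^2-1)+y'z_l}\le2y^2+y'^2\qquad(|y|\le1/4).$$
Hence $\log\mathbb Ee^{\pm t\Delta}\le t^2(2b^2\|F\|_F^2+\|c\|^2)\le4t^2mb^2$. The choice $t=\epsilon/(8mb^2)$ gives the tail bound with $16$ in place of $8$, and the rest of the recovery proof is unchanged.
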